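# The Accuracy Threshold for the Inscribed Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The inscribed ellipsoid method minimizes a convex function over the $n$-dimensional cube. Each iteration cuts a polytope through the center of an inscribed ellipsoid whose volume is at least $e^{-\epsilon}$ times the maximum. The classical analysis requires $e^{-\epsilon}>0.92$. We ask how large a fixed $\epsilon$ can be if any ellipsoid of this quality may be used. We show that the worst-case number of iterations needed for relative accuracy $\nu$ is polynomial in $n$ and $\ln(1/\nu)$ if and only if $\epsilon<1/2$. For $\epsilon=1/2-\delta$ the degree in $n$ is $(1+o(1))/(36\delta)$ as $\delta\to0$. Reaching accuracy $n^{-7}$ can take $\exp(\Omega(n^{1/3}))$ iterations when $\epsilon=1/2$, and $\exp(\Omega(n))$ iterations when $\epsilon>1/2$.

**Keywords:** Maximum volume inscribed ellipsoid, inscribed ellipsoid method, cutting planes, iteration complexity.

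## 1 Introduction

A polytope $\mathcal P\subset\Re^n$ with nonempty interior has a unique maximum volume inscribed ellipsoid (MVIE), whose volume we denote by $w(\mathcal P)$. An ellipsoid $E\subset\mathcal P$ is called $\gamma$-*maximal* when $\mathrm{Vol}(E)\ge\gamma\,w(\mathcal P)$. Following [1] we write $\gamma=e^{-\epsilon}$. Algorithms for computing such ellipsoids are given in [1, 8, 9, 10].

A principal use of these algorithms is in the inscribed ellipsoid method (IEM) of Tarasov, Khachiyan and Erlikh [11]. Let $f:\Re^n\to\Re$ be convex, with minimum $f_{\min}$ and maximum $f_{\max}$ on the cube $\mathcal C=[0,1]^n$. We consider the basic form of the method, in which all cuts are retained.

> ALGORITHM (IEM with tolerance $\epsilon$):
> Given $k=0$, $\mathcal P_0=\mathcal C$.
> Do
> &emsp;Choose any $e^{-\epsilon}$-maximal ellipsoid $E_k\subset\mathcal P_k$, with center $x_k$.
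> &emsp;Obtain a subgradient $g_k$ of $f$ at $x_k$. Stop if $g_k=0$.
> &emsp;$\mathcal P_{k+1}=\{x\in\mathcal P_k\mid g_k^T(x-x_k)\le0\}$, $k=k+1$.
> End

A point $x\in\mathcal C$ has *relative accuracy* $\nu$ if $f(x)-f_{\min}\le\nu(f_{\max}-f_{\min})$. Let $N(n,\epsilon,\nu)$ be the largest number of iterations that can pass without producing a center of relative accuracy $\nu$, over all $f$ and all permitted choices of ellipsoids and subgradients. Throughout, $n\ge2$ and $0<\nu\le1/2$. The classical result [11], as stated by Anstreicher [1, Section 1], is that

$$N(n,\epsilon,\nu)=O(n\ln(n/\nu))\quad\text{for fixed }\gamma>0.92. \tag{1}$$

The condition corresponds to $\epsilon$ less than about $0.083$. The proof shows that every cut reduces $w(\mathcal P_k)$ by a constant factor. For exact centers Khachiyan [7] obtained the factor $0.844$. Zhou, Zou and Liu recently proved that the best factor independent of $n$ is $\sqrt e/2$; see Zhou [12], where the best factor in each dimension is determined.

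It is natural to ask whether a condition like that in (1) is needed at all. One might expect any constant $\gamma>0$ to give a polynomial method, with progress spread over several iterations. To our knowledge this question has not been considered. In this paper we show that there is a sharp threshold at

$$\gamma=e^{-1/2}=0.6065\ldots$$

For fixed $\epsilon=1/2-\delta$, with $0<\delta<1/2$, we prove that

$$N(n,\epsilon,\nu)=O\big(n^{4/(3\delta)}\ln(1/\nu)\big). \tag{2}$$

This does not improve (1) where (1) applies, but the growth of the exponent is unavoidable. Let $\kappa(\epsilon)$ be the infimum of the numbers $a$ such that $N(n,\epsilon,\nu)=O(n^a\ln(1/\nu))$. We show that

$$\kappa(1/2-\delta)=\frac{1+o(1)}{36\,\delta}\quad\text{as }\delta\to0^+. \tag{3}$$

At the threshold we obtain

$$\exp(\Omega(n^{1/3}))\le N(n,1/2,\nu)\le\exp(O(\sqrt n\ln n))\ln(1/\nu), \tag{4}$$

and for fixed $\epsilon>1/2$,

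$$\exp(\Omega(n))\le N(n,\epsilon,\nu)\le\exp(O(n))\ln(1/\nu). \tag{5}$$

The lower bounds in (4) and (5) hold for $\nu\le n^{-7}$ and large $n$. They concern the worst permitted choice of ellipsoids, and make no claim about the output of a particular solver.

The threshold has a simple informal explanation. In a high-dimensional regular simplex whose MVIE is the unit ball, moving the center of the ellipsoid to $x$ costs about $\frac12\|x\|^2-\frac13\sum_i\xi_i^3$ in log-volume, where the $\xi_i$ are the changes in the slacks. A cut through $x$ can miss the interior of the MVIE only if $\|x\|\ge1$. When $\epsilon>1/2$ there are exponentially many nearly orthogonal choices of such an $x$. When $\epsilon<1/2$ the cubic term must be substantial, so $x$ must be correlated with a facet normal. We use this correlation to bound the number of consecutive iterations on which $w(\mathcal P_k)$ barely changes.

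**Notation:** For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $Y\succ0$ that $Y$ is positive definite. We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf 1$ for a vector of ones. For $Y\succ0$ we write $\mathrm{ldet}\,Y=\ln\det Y$ and $E(x,Y)=\{x+Yz\mid\|z\|\le1\}$.

## 2 Preliminaries

In this section we derive the volume estimates that we need, and reduce the analysis of the IEM to a packing problem.

For $t>-1$ let $\omega(t)=t-\ln(1+t)$. The formula $\omega(t)=t^2\int_0^1u(1+ut)^{-1}du$ shows that $\omega(t)/t^2$ is decreasing, and that

$$\omega(t)\ge\frac{t^2}2-\frac{t^3}3\quad(t>-1),\qquad\omega(t)\ge0.3\,t^2\quad(-1<t\le1). \tag{6}$$

Our induction requires a version of the MVIE problem in which the center is constrained.

**Definition 2.1** *Let $\mathcal P$ and $\mathcal Q$ be polytopes. An ellipsoid is admissible for the pair $(\mathcal P,\mathcal Q)$ if it lies in $\mathcal P$ and its center lies in $\mathcal Q$. If admissible ellipsoids exist, $w(\mathcal P,\mathcal Q)$ denotes their maximum volume. The pair is normalized if $E(0,I)$ is admissible and attains this maximum.*

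The maximum is attained by compactness, so any such pair can be normalized by an affine change of coordinates. The next lemma adapts John's optimality conditions [6] to this setting. For $\mathcal Q=\mathcal P$ the determinant estimate in its proof is standard; compare Ball [3].

**Lemma 2.2** *Let $(\mathcal P,\mathcal Q)$ be normalized. There are finitely many unit vectors $a_i$ and weights $c_i>0$, with*

$$\sum_ic_ia_ia_i^T=I,\qquad\sum_ic_i=n, \tag{7}$$

*such that the following hold for every admissible $E(x,Y)$, where $\Delta=-\mathrm{ldet}\,Y$.*

1. $\Delta\ge\sum_ic_i\,\omega(a_i^Tx)$.
2. *$\Delta\ge\omega(\|x\|)$, $\Delta\ge\omega(\|Y-I\|)$, and $\Delta\ge\omega(\lambda-1)$ for each eigenvalue $\lambda$ of $Y$.*
3. *Let $\mu(x,s)$ be the sum of the weights $c_i$ with $a_i^Tx\ge s$. Then for $0<s\le1$,*
$$\Delta\ge\Big(\frac12-\frac s3\Big)(1-\mu(x,s))\|x\|^2.$$

*Proof:* Write $\mathcal P=\{x\mid b_i+a_i^Tx\ge0\text{ for all }i\}$, with $\|a_i\|=1$. Then $(0,I)$ maximizes $\mathrm{ldet}\,Y$ subject to $\|Ya_i\|\le b_i+a_i^Tx$ and $x\in\mathcal Q$. The nonlinear constraints hold strictly at $(0,I/2)$, so the Karush–Kuhn–Tucker conditions apply. They give multipliers $c_i\ge0$, vanishing unless $b_i=1$, such that $\sum_ic_ia_ia_i^T=I$ and

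$$\sum_ic_ia_i^Tx\le0\quad\text{for all }x\in\mathcal Q. \tag{8}$$

Discard the indices with $c_i=0$. Taking traces completes (7).

If $E(x,Y)$ is admissible then $0<a_i^TYa_i\le1+a_i^Tx$. By (7) and Jensen's inequality,

$$\mathrm{ldet}\,Y=\sum_ic_i\,a_i^T(\ln Y)a_i\le\sum_ic_i\ln(a_i^TYa_i)\le\sum_ic_i\ln(1+a_i^Tx).$$

Together with (8) this proves part 1.

We have $\sum_ic_i(a_i^Tx)^2=\|x\|^2$ and $a_i^Tx\le\|x\|$, so part 1 and the monotonicity of $\omega(t)/t^2$ give $\Delta\ge\omega(\|x\|)$. Next, $\mathrm{tr}\,Y=\sum_ic_ia_i^TYa_i\le n$ by (8). The eigenvalues of $Y$ therefore satisfy

$$\sum_j\omega(\lambda_j-1)=\mathrm{tr}\,Y-n+\Delta\le\Delta.$$

Each term is nonnegative, and the same monotonicity shows that the sum is at least $\omega(\|Y-I\|)$. This proves part 2.

Finally, the indices with $a_i^Tx\ge s$ contribute at most $\mu(x,s)\|x\|^2$ to $\sum_ic_i(a_i^Tx)^2$. For the other indices, $\omega(a_i^Tx)\ge(1/2-s/3)(a_i^Tx)^2$ by (6). Part 3 now follows from part 1. □

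**Definition 2.3** *An $\epsilon$-chain for $(\mathcal P,\mathcal Q)$ is a finite sequence of members $(x_k,Y_k,h_k)$, with $\|h_k\|=1$, such that each $E(x_k,Y_k)$ is admissible and has volume at least $e^{-\epsilon}w(\mathcal P,\mathcal Q)$, and*

$$h_k^T(x_k-x_l)\ge\|Y_lh_k\|\quad\text{for all }k<l. \tag{9}$$

*The supremum of the lengths of $\epsilon$-chains in $\Re^n$, over all pairs, is denoted $L(\epsilon)$.*

Condition (9) says that the halfspace $H_k=\{x\mid h_k^T(x-x_k)\le0\}$ contains all later ellipsoids. Thus chains are preserved by affine changes of coordinates, and by passing to subsequences. The function $L$ is nondecreasing, and $L(\epsilon)=0$ for $\epsilon<0$. When all $Y_k$ are equal, (9) is the convex separation condition of Artstein, Milman, Szarek and Tomczak-Jaegermann [2], with the order reversed.

**Lemma 2.4** *For every $\eta>0$,*
$$N(n,\epsilon,\nu)\le\big(1+\eta^{-1}n\ln(1/\nu)\big)L(\epsilon+\eta).$$

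*Proof:* Consider an initial sequence of iterations on which no center has relative accuracy $\nu$, and let $x^*$ minimize $f$ on $\mathcal C$. On the cube $x^*+\nu(\mathcal C-x^*)$ we have $f\le f_{\min}+\nu(f_{\max}-f_{\min})$, so no point of this cube is cut off. The nondecreasing numbers $d_k=\ln(w(\mathcal P_0)/w(\mathcal P_k))$ therefore lie in $[0,n\ln(1/\nu)]$.

Group the iterations according to the value of $\lfloor d_k/\eta\rfloor$. With $h_k=g_k/\|g_k\|$, the group that begins at iteration $j$ is an $(\epsilon+\eta)$-chain for $(\mathcal P_j,\mathcal P_j)$. □

## 3 Upper bounds

In this section we bound $L(\epsilon)$ by a recursion on $\epsilon$. As in the proof of the Erdős–Rado sunflower lemma [4], each step passes to the members that share a common feature. Here the feature is a large value of $a_i^Tx$.

Call a chain $\tau$-*normal* if its pair is normalized and every member satisfies $h_k^Tx_k\ge1-\tau$. In particular, $\|x_k\|\ge1-\tau$.

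**Lemma 3.1** *Let $0\le\epsilon\le1$ and $0<\tau\le1$. If there is an $\epsilon$-chain of length $M$, then there is a $\tau$-normal $\epsilon$-chain of length at least $\tau^2M/15-1$.*

*Proof:* Let $\mathcal P_k=\mathcal P\cap H_1\cap\dots\cap H_{k-1}$ and $d_k=\ln(w(\mathcal P,\mathcal Q)/w(\mathcal P_k,\mathcal Q))$. These numbers are nondecreasing. They lie in $[0,1]$, because the $k$th ellipsoid is admissible for $(\mathcal P_k,\mathcal Q)$.

Put $\eta=\omega(\tau/2)\ge0.075\tau^2$, and group the members by $\lfloor d_k/\eta\rfloor$. There are at most $1+1/\eta\le15/\tau^2$ groups. Let $p,\ldots,q$ be the indices in a largest group, and choose coordinates that normalize $(\mathcal P_p,\mathcal Q)$. The members $p,\ldots,q-1$ form an $\epsilon$-chain for this pair.

Let $E(x,Y)$ be a largest admissible ellipsoid for $(\mathcal P_q,\mathcal Q)$. Then $-\mathrm{ldet}\,Y\le\eta$, so part 2 of Lemma 2.2 gives $\|x\|\le\tau/2$ and $\|Y-I\|\le\tau/2$. For $p\le k<q$ this ellipsoid lies in $H_k$, and hence

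$$h_k^Tx_k\ge h_k^Tx+\|Yh_k\|\ge1-\tau.\qquad\square$$

The next lemma shows that members whose centers lie far out in a common direction form a chain with a smaller tolerance.

**Lemma 3.2** *Consider an $\epsilon$-chain for a normalized pair, and let $s>0$.*

1. *For any unit vector $a$, at most $L(\epsilon-\omega(s))$ members have $a^Tx_k\ge s$.*
2. *For any $\mu_0>0$, at most $(n/\mu_0)L(\epsilon-\omega(s))$ members have $\mu(x_k,s)\ge\mu_0$.*

*Proof:* The members in part 1, if there are any, are admissible for $(\mathcal P,\mathcal Q')$, where $\mathcal Q'=\{x\in\mathcal Q\mid a^Tx\ge s\}$. Every point of $\mathcal Q'$ has norm at least $s$, so part 2 of Lemma 2.2 gives $w(\mathcal P,\mathcal Q')\le e^{-\omega(s)}w(\mathcal P,\mathcal Q)$. These members therefore form an $(\epsilon-\omega(s))$-chain for $(\mathcal P,\mathcal Q')$, which proves part 1.

Applying part 1 to each $a_i$ and using (7), we obtain $\sum_k\mu(x_k,s)\le nL(\epsilon-\omega(s))$. This proves part 2. □

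We can now obtain the upper bounds in (2), (4) and (5).

**Theorem 3.3** *The following hold for $n\ge2$ and $0<\nu\le1/2$, with implied constants depending only on $\epsilon$.*

1. *For any $\epsilon>0$, $N(n,\epsilon,\nu)\le\exp(O(n))\ln(1/\nu)$.*
2. *If $\epsilon=1/2-\delta$ and $0<\delta<1/2$, then $N(n,\epsilon,\nu)=O(n^{4/(3\delta)}\ln(1/\nu))$.*
3. *$N(n,1/2,\nu)\le\exp(O(\sqrt n\ln n))\ln(1/\nu)$.*

*Proof:* Consider an $\epsilon$-chain for a normalized pair. By part 2 of Lemma 2.2 there are $R$ and $\lambda>0$, depending only on $\epsilon$, such that $\|x_k\|\le R$ and $Y_k\succeq\lambda I$. By (9) the centers are at mutual distance at least $\lambda$. Comparing volumes of balls gives $L(\epsilon)\le(1+2R/\lambda)^n$. Part 1 follows from Lemma 2.4, with $\eta=1$.

For part 2, let $0<\delta\le1/2$ and consider a $(\delta/6)$-normal $(1/2-\delta)$-chain. Every member has $\mu(x,2\delta)\ge\delta/3$, since otherwise part 3 of Lemma 2.2 would give

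$$\Delta>\frac12\Big(1-\frac{4\delta}3\Big)\Big(1-\frac\delta3\Big)\Big(1-\frac\delta6\Big)^2\ge\frac12-\delta.$$

Since $\omega(2\delta)\ge1.2\delta^2$, Lemmas 3.1 and 3.2 imply that

$$L\big(\tfrac12-\delta\big)\le\frac{540}{\delta^2}\Big(1+\frac{3n}\delta L\big(\tfrac12-\delta-1.2\delta^2\big)\Big). \tag{10}$$

Replacing $\delta$ by $\delta+1.2\delta^2$ decreases $1/\delta$ by $1.2/(1+1.2\delta)\ge3/4$. After at most $\frac43(1/\delta-2)+1$ applications of (10) the argument of $L$ is negative. Thus, for fixed $\delta$,

$$L(1/2-\delta)=O\big(n^{4/(3\delta)-5/3}\big). \tag{11}$$

Part 2 follows from Lemma 2.4, with $\eta$ defined by $1/(\delta-\eta)=1/\delta+1/2$.

For part 3, note that every member of a $(1/2)$-normal chain has $a^Tx\ge1/(2\sqrt n)$ for one of the $2n$ signed coordinate vectors $a$. Lemma 3.1 and part 1 of Lemma 3.2 then give

$$L(\epsilon)\le60\Big(1+2nL\Big(\epsilon-\frac1{14n}\Big)\Big),\qquad0\le\epsilon\le1. \tag{12}$$

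Starting from $1/2+1/n$, we reduce the argument of $L$ to at most $1/2-1/(2\sqrt n)$ using $O(\sqrt n)$ applications of (12). A further $O(\sqrt n)$ applications of (10) make it negative. Each application costs a factor $n^{O(1)}$ in the bound for $1+L$, so $L(1/2+1/n)\le n^{O(\sqrt n)}$. Now apply Lemma 2.4 with $\eta=1/n$. □

## 4 Lower bounds

In this section we construct long chains in a simplex, and then realize them as runs of the IEM on the cube. Let $m=n+1$, and define

$$V=\{x\in\Re^m\mid\mathbf 1^Tx=0\},\qquad\Sigma=\{x\in V\mid x\ge-\mathbf 1\}.$$

The set $\Sigma$ is a regular $n$-dimensional simplex. Its MVIE is the ball in $V$ of radius $\sqrt{m/n}$ about the origin.

An $(r,j)$-*family* is a collection of $r$-element subsets of $\{1,\ldots,m\}$, any two of which have at most $j$ elements in common. To each set in such a family we assign a slightly enlarged Dikin ellipsoid.

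**Lemma 4.1** *There are absolute constants $C$ and $0<\beta_0<1$ with the following property. Suppose that $r^2/m\le j\le\beta_0r$, where $r$ and $j$ are positive integers, and let $\mathcal A$ be an $(r,j)$-family. Then there are ellipsoids $E_A\subset\Sigma$, $A\in\mathcal A$, with centers $x_A$, such that*

1. *$1\le\|x_A\|\le2$ and $x_A\ge-\frac12\mathbf 1$,*
2. *$E_B\subset\{x\mid x_A^T(x-x_A)\le0\}$ whenever $A\ne B$,*
3. $\displaystyle\ln\frac{w(\Sigma)}{\mathrm{Vol}(E_A)}\le\frac12+\frac jr-\frac1{3\sqrt r}+C\Big(\frac{j^2}{r^2}+\frac1r\Big).$

*Proof:* Put $\beta=j/r$, $p=r/m$ and $\zeta=\beta^2+1/r$. Then $p\le\beta$ and $1/r\le\beta$, and both $\beta/\sqrt r$ and $1/m$ are at most $\zeta$. Let $R\in[1,2]$, to be chosen below. All implied constants in the proof are absolute.

With $\chi_A$ the indicator vector of $A$, define

$$\sigma=\frac R{\sqrt{r(1-p)}},\qquad x_A=\sigma(\chi_A-p\mathbf 1).$$

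Then $x_A\in V$, $\|x_A\|=R$ and $\sigma=O(1/\sqrt r)$. For small $\beta_0$ we have $\sigma\le1/2$, which proves part 1.

Let $s_A=\mathbf 1+x_A$, and let $S_A$ be the diagonal matrix with diagonal $s_A$. Note that $\|s_A\|^2=m+R^2$, and that the least component of $s_A$ is $1-\sigma p$. Define

$$\rho=\Big(1-\frac{(1-\sigma p)^2}{m+R^2}\Big)^{-1/2},\qquad E_A=\{x_A+\rho S_Au\mid\|u\|\le1,\ s_A^Tu=0\}.$$

Then $E_A\subset V$. For $u$ as in this definition, $u_i^2\le1-(s_A)_i^2/\|s_A\|^2\le\rho^{-2}$. It follows that $E_A\subset\Sigma$.

For $A\ne B$ we have

$$x_A^Tx_B=\sigma^2(|A\cap B|-rp)\le\sigma^2j=R^2\beta+O(\zeta).$$

The squared components of $s_B$ are at most $1+3\sigma$ on $B$, and at most one elsewhere. Hence

$$\|S_Bx_A\|^2\le R^2+3\sigma\sum_{i\in B}(x_A)_i^2\le R^2+3\sigma^3(j+rp^2)=R^2+O(\zeta).$$

Also $\rho\le\sqrt{m/n}=1+O(\zeta)$. There is therefore an absolute constant $K$ such that

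$$\max_{x\in E_B}x_A^Tx\le x_A^Tx_B+\rho\|S_Bx_A\|\le R^2\beta+R+K\zeta. \tag{13}$$

Choose $R=1+\beta+(2K+2)\zeta$, taking $\beta_0\le1/2$ small enough that $R\le2$. Then $R(1-\beta)-1\ge K\zeta$, so the right-hand side of (13) is at most $R^2$. This proves part 2.

The map $S_A$ takes the hyperplane orthogonal to $s_A$ onto $V$. It multiplies $n$-dimensional volume by $\det(S_A)\|S_A^{-1}s_A\|/\|s_A\|=\det(S_A)\sqrt m/\|s_A\|$. Since $\mathbf 1^Tx_A=0$, we obtain

$$\ln\frac{w(\Sigma)}{\mathrm{Vol}(E_A)}=\frac n2\ln\frac mn-n\ln\rho+\frac12\ln\Big(1+\frac{R^2}m\Big)+\sum_i\omega((x_A)_i).$$

The first term is at most $1/2$, the third is $O(\zeta)$, and

$$n\ln\rho\ge\frac{n(1-\sigma p)^2}{2(m+R^2)}=\frac12-O(\zeta).$$

Moreover $\sum_i(x_A)_i^3=\sigma R^2(1-2p)\ge(1-2\beta)/\sqrt r$, and $\sum_i(x_A)_i^4\le\sigma^2R^2=O(\zeta)$. Taylor expansion of $\omega$ now gives

$$\ln\frac{w(\Sigma)}{\mathrm{Vol}(E_A)}\le\frac{R^2}2-\frac1{3\sqrt r}+O(\zeta).$$

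Part 3 follows, since $R^2/2=1/2+\beta+O(\zeta)$. □

**Lemma 4.2** *Suppose that the ellipsoids of Lemma 4.1 are $e^{-\epsilon}$-maximal in $\Sigma$. If $\nu\le n^{-7}$ and $n$ exceeds an absolute constant, then $N(n,\epsilon,\nu)\ge|\mathcal A|$.*

*Proof:* We first describe a sequence of cuts, and then give a function that produces them. Denote points of the cube by $z$.

Begin by using exact MVIEs, with centers $z_k$, and cuts with normal $\mathbf 1$. Then $\mathcal P_k=\{z\in\mathcal C\mid\mathbf 1^Tz\le t_k\}$, where $t_0=n$ and $t_{k+1}=\mathbf 1^Tz_k$. By John's theorem [6], $\mathcal P_k$ is contained in its MVIE dilated by the factor $n$ about $z_k$. Thus $z_k-(z-z_k)/n\in\mathcal P_k$ for every $z\in\mathcal P_k$. Taking $z=(t_k/n)\mathbf 1$ and $z=0$ gives

$$t_k/m\le t_{k+1}\le nt_k/m.$$

Stop at the first $k$ for which $t=t_k\le1$. Then $t\ge1/m$, and all centers used so far have $\mathbf 1^Tz\ge t$. The affine bijection

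$$T:\Re^n\to V,\qquad T(z)=\frac mt\,(z,\ t-\mathbf 1^Tz)-\mathbf 1,$$

maps $\mathcal P_k$ onto $\Sigma$, and $\|T(z)\|=O(n^3)$ on $\mathcal C$.

Now use the ellipsoids $T^{-1}(E_A)$, in any order, with the cuts $x_A^T(T(z)-x_A)\le0$. By part 2 of Lemma 4.1, each ellipsoid lies in the current polytope when it is used. It is $e^{-\epsilon}$-maximal there, because that polytope is contained in $T^{-1}(\Sigma)$.

Let $\psi(z)=\max_{A\in\mathcal A}x_A^T(T(z)-x_A)$, and let $G=O(n^3)$ be the maximum of $|\psi|$ on $\mathcal C$. Define

$$f(z)=\max\big\{\psi(z),\ G+2m^2(G+1)(\mathbf 1^Tz-t)\big\}.$$

At the centers in the first phase the second term attains the maximum. There $f\ge0$, and a positive multiple of $\mathbf 1$ is a subgradient.

If $T(z)\ge-\frac12\mathbf 1$ then $t-\mathbf 1^Tz\ge1/(2m^2)$, so the second term is at most $-1$. Consequently $f=\psi=0$ at $T^{-1}(x_A)$, and the affine function indexed by $A$ is active at that point. The cuts above therefore form a run of the IEM for $f$.

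All centers in this run have $f\ge0$, while $f(T^{-1}(0))\le-1$. Since $f_{\max}-f_{\min}=O(n^6)$, none of them has relative accuracy $n^{-7}$ when $n$ is large. □

**Theorem 4.3** *Assume that $\nu\le n^{-7}$, and that $n$ is sufficiently large in terms of $\epsilon$.*

1. *There is an absolute constant $C_1$ such that, for every sufficiently small fixed $\delta>0$ and $\epsilon=1/2-\delta$, $N(n,\epsilon,\nu)=\Omega(n^{1/(36\delta)-C_1})$.*
2. *If $\epsilon=1/2$, then $N(n,\epsilon,\nu)\ge\exp(\Omega(n^{1/3}))$.*
3. *If $\epsilon>1/2$ is fixed, then $N(n,\epsilon,\nu)\ge\exp(\Omega(n))$.*

*Proof:* We obtain large families by Gilbert's argument [5]. Let $1\le j<r$, and suppose that

$$\Gamma=\frac{(j+1)m}{3r^2}\ge2.$$

This implies $r^2/m\le j$. A uniformly random $r$-set meets a given $r$-set in more than $j$ elements with probability at most $\binom r{j+1}(r/m)^{j+1}\le\Gamma^{-(j+1)}$. Hence a maximal $(r,j)$-family has at least $\Gamma^{j+1}$ members. By Lemma 4.2, it remains to choose $r$ and $j\le\beta_0r$ so that the bound in part 3 of Lemma 4.1 is at most $\epsilon$.

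For $r=36j^2$ that bound is

$$\frac12-\frac1{36j}+O(j^{-2}). \tag{14}$$

For part 1 take $j=\lfloor1/(36\delta)-C_1\rfloor$. If $C_1$ is a large enough constant and $\delta$ is small, then (14) is at most $1/2-\delta$. Here $r$ and $j$ are fixed, so $\Gamma=\Omega(n)$.

For part 2 take $j=\lfloor m^{1/3}/20\rfloor$, again with $r=36j^2$. Then $\Gamma\ge m/(3888j^3)>2$, and (14) is less than $1/2$ for large $n$.

For part 3 fix $0<\beta\le\beta_0$ with $\beta+C\beta^2<\epsilon-1/2$. Take $r=\lfloor\beta m/6\rfloor$ and $j=\lfloor\beta r\rfloor$. Then $\Gamma\ge2$, $j=\Omega(n)$, and the bound of Lemma 4.1 is less than $\epsilon$ for large $n$. □

In this construction $R\ge1+r/m>\sqrt{m/n}$, so none of the cuts in the second phase touches the MVIE. In particular, for $\epsilon$ close to $1/2$ the bound (2) cannot be proved by showing that $w(\mathcal P_k)$ decreases on every iteration. Theorems 3.3 and 4.3 locate the threshold exactly, but we have not closed the gap between the two bounds in (4).

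## 5 The degree near the threshold

In this section we show that the constant $1/36$ in Theorem 4.3 is asymptotically exact. For a member $(x,Y,h)$ of a chain we write $X=Y^2$. By part 2 of Lemma 2.2 there is an absolute constant $D\ge1$ such that every member of a $(1/2)$-chain for a normalized pair satisfies

$$\|x\|\le D,\qquad D^{-1}I\preceq X\preceq DI,\qquad\|X-I\|\le D,\qquad\|X^{-1}-I\|\le D. \tag{15}$$

The first lemma says that a long chain must pay, in the norms of its centers, for any direction shared by the centers or by the cut normals.

**Lemma 5.1** *For every $\eta>0$ there is an integer $M_0(\eta)$, independent of $n$, with the following property. Given a $(1/2)$-chain of length at least $M_0(\eta)$ for a normalized pair, and a vector $y\ne0$, some member satisfies*

$$\|x\|^2\ge1+\frac{(y^Tx)^2}{\|y\|^2}+\frac{(y^Th)^2}{y^TX^{-1}y}-\eta.$$

*Proof:* Suppose that there are arbitrarily long counterexamples. In each of them scale $y$ to unit length and put $t_k=1/(y^TX_k^{-1}y)$. Then $t_k\in[D^{-1},D]$, and $X_k\succeq t_kyy^T$ by the Cauchy–Schwarz inequality.

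Choose orthonormal coordinates in which $y$ is the first basis vector, and $x_k$ and $h_k$ are supported on the first $2k+1$ coordinates. Regard all vectors as elements of $\ell_2$, extending $X_k$ by the identity. By a diagonal argument there is a sequence of counterexamples, with lengths tending to infinity, along which $t_k$ and every entry of $x_k$, $h_k$ and $X_k$ converge for each $k$.

The limit is an infinite sequence in $\ell_2$. It satisfies $\|x_k\|\le D$, $\|h_k\|=1$, $X_k\succeq D^{-1}I$ and $X_k\succeq t_kyy^T$. The Hilbert–Schmidt norm of $X_k-I$ is at most $D$, by Fatou's lemma. Since the vectors have fixed finite supports, we also have

$$h_k^T(x_k-x_l)\ge(h_k^TX_lh_k)^{1/2}\quad(k<l), \tag{16}$$

$$\|x_k\|^2\le1+(y^Tx_k)^2+t_k(y^Th_k)^2-\eta. \tag{17}$$

Pass to a subsequence on which $x_k$ and $h_k$ converge weakly to $\bar x$ and $\bar h$, and $X_k-I$ converges weakly to $\bar X-I$ in the Hilbert–Schmidt space. We may also assume that $t_k\to\bar t$ and $\|x_k-\bar x\|\to\alpha$. Then $\bar X\succeq D^{-1}I$, $\bar X\succeq\bar tyy^T$, and $\|h_k-\bar h\|\to\beta$, where $\beta^2=1-\|\bar h\|^2$.

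Letting $l\to\infty$ in (16) gives

$$h_k^T(x_k-\bar x)\ge(h_k^T\bar Xh_k)^{1/2}.$$

As $k\to\infty$ the left-hand side equals $(h_k-\bar h)^T(x_k-\bar x)+o(1)$, and so is at most $\alpha\beta+o(1)$. The operator $\bar X-I$ is compact, and therefore

$$h_k^T\bar Xh_k\to1+\bar h^T(\bar X-I)\bar h=\beta^2+\bar h^T\bar X\bar h.$$

This limit is at least $D^{-1}$. Thus $0<\beta\le1$ and $\alpha^2\beta^2\ge\beta^2+\bar h^T\bar X\bar h$, which implies $\alpha^2\ge1+\bar t(y^T\bar h)^2$. Consequently

$$\lim_k\|x_k\|^2=\|\bar x\|^2+\alpha^2\ge(y^T\bar x)^2+1+\bar t(y^T\bar h)^2,$$

contradicting (17). □

We now use Lemma 5.1 to sharpen the recursion (10).

**Lemma 5.2** *Let $0<\theta<1/10$, and put $b=1/(36(1-7\theta))$. There is a $\delta_0>0$, depending only on $\theta$, such that for $0<\delta\le\delta_0$ and $J=\lfloor b/\delta\rfloor+1$,*

$$L\big(\tfrac12-\delta\big)\le\frac{15}{\delta^4}\Big(1+\frac n{\delta^2}L\big(\tfrac12-\delta-40\delta^2\big)+M_0(2\delta^2)\,n^J\Big).$$

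*Proof:* Throughout the proof $\delta$ is sufficiently small in terms of $\theta$. Consider a $\delta^2$-normal $(1/2-\delta)$-chain. Call a member *flat* if $\mu(x,10\delta)<\delta^2$. Since $\omega(10\delta)\ge40\delta^2$, Lemma 3.2 shows that at most $n\delta^{-2}L(1/2-\delta-40\delta^2)$ members are not flat. By Lemma 3.1 it suffices to show that the set $F_0$ of flat members has size less than $M_0(2\delta^2)n^J$. Assume the contrary.

We first estimate the quantities associated with a single flat member. Part 3 of Lemma 2.2, with $s=10\delta$, gives

$$\|x\|^2\le\frac{1-2\delta}{(1-20\delta/3)(1-\delta^2)}\le1+5\delta.$$

Write $\|x\|^2=1+2q$. From $h^Tx\ge1-\delta^2$ we obtain

$$q\ge-\delta^2,\qquad\|h-x\|^2\le6\delta. \tag{18}$$

Let $s=3(1-\theta)(q+\delta)$. This number depends on the member, and $s\ge2\delta$. By (6) and part 1 of Lemma 2.2,

$$q+\delta\le\frac12\|x\|^2-\sum_ic_i\,\omega(a_i^Tx)\le\frac13\sum_ic_i(a_i^Tx)^3.$$

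On the right-hand side, the indices with $a_i^Tx<s$ contribute at most $s\|x\|^2/3$. Those with $a_i^Tx\ge10\delta$ contribute at most $\|x\|^3\delta^2/3\le\delta^2$. The rest contribute at most $334\delta^3\mu(x,s)$. Therefore

$$q+\delta\le(1-\theta)(1+5\delta)(q+\delta)+\delta^2+334\delta^3\mu(x,s),$$

which implies that

$$\mu(x,s)\ge\frac\theta{700\,\delta^2}. \tag{19}$$

Next we find a direction shared by many flat members. For $t=0,\ldots,J$ we construct a vector $y_t$ and a set $F_t\subset F_0$, with $|F_t|\ge|F_0|/n^t$, such that every member of $F_t$ satisfies

$$\begin{aligned}y_t^Tx&\ge ts,&\qquad y_t^Th&\ge(1-\theta)ts,\\ \|y_t\|^2&\le(1+3\theta)t,&\qquad y_t^TX^{-1}y_t&\le(1+3\theta)t.\end{aligned} \tag{20}$$

Start with $y_0=0$. For $t<J$, call an index $i$ *acceptable* for a member of $F_t$ if $a_i^Tx\ge s$ and

$$|a_i^T(h-x)|\le\theta s,\quad|a_i^Ty_t|\le\theta,\quad|a_i^TX^{-1}y_t|\le\theta,\quad\|(X^{-1}-I)a_i\|\le\theta. \tag{21}$$

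By (7) and Markov's inequality, the indices that violate (21) have total weight at most

$$\frac1{\theta^2}\Big(\frac{\|h-x\|^2}{s^2}+\|y_t\|^2+\|X^{-1}y_t\|^2+\|X^{-1}-I\|^2\Big).$$

By (15), (18), (20) and $J\le1/\delta$, this is $O(1/(\theta^2\delta))$, with an absolute implied constant. Comparing with (19), we see that for each member the acceptable indices have total weight at least one.

Since $\sum_ic_i=n$, some index $i$ is acceptable for at least $|F_t|/n$ members. Let $F_{t+1}$ consist of these members, and set $y_{t+1}=y_t+a_i$. Acceptability then gives (20) for $t+1$.

The set $F_J$ is a chain of length at least $M_0(2\delta^2)$, and $y_J\ne0$ by (20). Apply Lemma 5.1 with $y=y_J$ and $\eta=2\delta^2$. For some member, $u=q+\delta^2$ satisfies

$$u\ge\frac{1+(1-\theta)^2}{2(1+3\theta)}\,Js^2\ge(1-4\theta)Js^2>0.$$

On the other hand, the arithmetic–geometric mean inequality gives

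$$s^2=9(1-\theta)^2(u+\delta-\delta^2)^2\ge36(1-\theta)^2(1-\delta)\,u\delta\ge36(1-3\theta)\,u\delta.$$

Together these inequalities imply $36(1-7\theta)J\delta\le1$, contradicting $J>b/\delta$. □

**Theorem 5.3** $\displaystyle\lim_{\delta\to0^+}\delta\,\kappa(1/2-\delta)=\frac1{36}.$

*Proof:* Part 1 of Theorem 4.3, with $\nu=n^{-7}$, gives $\kappa(1/2-\delta)\ge1/(36\delta)-C_1$ for small $\delta$.

For the upper bound define

$$\ell(\delta)=\limsup_{n\to\infty}\frac{\ln L(1/2-\delta)}{\ln n},\qquad0<\delta\le1/2.$$

This function is nonincreasing, and it is finite by (11). Let $\theta$, $b$ and $\delta_0$ be as in Lemma 5.2, with $\delta_0\le1/360$. For $\delta\le\delta_0$ and $\delta^+=\delta+40\delta^2$, that lemma gives

$$\ell(\delta)\le\max\{1+\ell(\delta^+),\ 1+b/\delta\}. \tag{22}$$

We claim that $\ell(\delta)\le b/\delta+1+\ell(\delta_0)$ for all $\delta$. This is clear when $\delta\ge\delta_0$. For $\delta<\delta_0$ we have

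$$\frac b\delta-\frac b{\delta^+}=\frac{40b}{1+40\delta}\ge1,$$

so by (22) the claim for $\delta^+$ implies the claim for $\delta$. Finitely many replacements of $\delta$ by $\delta^+$ produce a value of at least $\delta_0$, and the claim follows by induction.

By Lemma 2.4, $\kappa(1/2-\delta)\le1+\ell(\delta-\eta)$ for every $0<\eta<\delta$. Letting $\eta\to0$ gives

$$\kappa(1/2-\delta)\le b/\delta+2+\ell(\delta_0).$$

Hence $\limsup_{\delta\to0^+}\delta\,\kappa(1/2-\delta)\le b$. Since $b\to1/36$ as $\theta\to0$, this proves the theorem, and with it (3). □
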